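\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\renewcommand{\baselinestretch}{1.15}

\newtheorem{assumption}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bveps}{\boldsymbol{\varepsilon}}
\newcommand{\hbbeta}{\widehat{\bbeta}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\Btau}{\mathcal{B}_\tau}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
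\DeclareMathOperator{\FS}{FS}

\begin{document}

\title{A Short Proof of the Asymptotic Equivalence of Regularization
Methods in Thresholded Parameter Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex and concave penalties are both widely used to fit sparse generalized
linear models. Fan and Lv (2013) compared them on a parameter space in which
every nonzero coefficient must reach a threshold, by proving oracle
inequalities, sign consistency, and oracle risk inequalities for the global
minimizer. We derive these results from one deterministic inequality, which is
checked one coordinate at a time. Evaluating the inequality on an event of high
probability gives the oracle inequalities, and taking its expectation gives the
risk inequalities. It also covers computable solutions. The argument needs no
induction on the model size and no comparison with an oracle estimator. It shows
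that the original condition on the correlation between true and noise covariates
can be deleted, and that the faster $L_q$ and prediction rates of concave methods
do not depend on sign consistency.
\end{abstract}

\textit{Running title}: A Short Proof of Asymptotic Equivalence

\section{Introduction} \label{Sec1}

Penalized likelihood is a standard way to fit a sparse model when the number of
covariates $p$ is much larger than the sample size $n$. The penalty may be convex,
as in the Lasso \citep{Tib96}, or concave, as in SCAD \citep{FL01}, MCP
\citep{Zhang10}, and SICA \citep{LF09}. To compare these choices, \citet{FL13}
restricted each coefficient to be zero or of magnitude at least a threshold
$\tau$. On this space they showed that all the methods attain the oracle rates up
to a factor of $\log p$, and that the factor becomes $\log n$ if the penalty is
flat enough beyond $\tau$. The two factors have the same order when $p$ grows
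polynomially. This is their asymptotic equivalence.

Their proof has three stages. The $\log p$ rates come from an induction that
alternately improves bounds on the estimation error and on the model size. Sign
consistency is then proved by contradiction, using an expansion around the oracle
maximum likelihood estimator and a condition on the correlation between true and
noise covariates, and the $\log n$ rates are derived on the recovered support.
Finally, the risks are bounded through separate estimates on three parts of the
sample space.

The closest related work concerns linear models. \citet{ZFL14} and \citet{FL14}
studied penalties that produce a threshold by themselves. \citet{KZL16}
introduced a constrained Dantzig selector on the thresholded space and proved
$\log n$ rates for it without sign consistency, for thresholds of order at least
$(\log p)/\sqrt{n \log n}$. The last two papers also obtain sign consistency once
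the threshold exceeds their error bound, as we do. For other concave procedures,
error bounds in terms of the noise on the true support and the slope of the
penalty at the signals appear in \citet{TZhang10} and \citet{FZ19}.
\citet{Nda20} showed that iterative hard thresholding attains the oracle rate,
with no logarithmic factor, when the signals are well separated from zero. These
papers treat other estimators, and we know of no earlier simplification of the
proofs in \citet{FL13}.

We replace the three stages by a single lemma. A coordinate that is wrongly
included or wrongly excluded has an error $\delta_j$ with
$|\delta_j| \leq \delta_j^2/\tau$, so the curvature of the likelihood absorbs any
small multiple of $|\delta_j|$. On a correctly included coordinate, the penalty
has slope at most $p_\lambda'(\tau)$. Together these facts bound the loss, for
every sample, by the squared norm of an explicit vector that does not involve the
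estimator. The selected model therefore need not be controlled first, and the
risk bounds reduce to a second moment of that vector.

The ingredients are not new. Comparing the objective function at the estimator
and at the truth is the usual basic inequality; see \citet{BRT09}. Charging an
estimator only for those noise coordinates that exceed a threshold goes back at
least to \citet{DJ94}. Both facts above occur in \citet{FL13}: the first on an
exceptional event in their risk calculation, and the second after sign
consistency has been proved. Our step for the $L_\infty$-loss, through the score
equation, is also theirs. Our contribution is to use the two facts together at
the outset, which makes the intermediate stages unnecessary.

Section \ref{Sec2} describes the model and the estimator. Section \ref{Sec3}
states four theorems, each of which contains the theorem with the same number in
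\citet{FL13}. Section \ref{Sec6} discusses the role of the penalty. Appendix
\ref{SecA} comments on the tail condition, and Appendix \ref{SecB} gives complete
proofs, which rely on none of the results cited above.

\section{Regularization methods in thresholded parameter space} \label{Sec2}

We adopt the setting of \citet{FL13}. The design matrix
$\bX = (\bx_1, \ldots, \bx_n)^T$ is deterministic, of size $n \times p$, with
columns of $L_2$-norm $n^{1/2}$. The responses in $\by = (y_1, \ldots, y_n)^T$
are independent, and $y_i$ has density
\begin{equation} \label{model}
\exp\{y \theta_i - b(\theta_i) + c(y, \phi)\}, \qquad \theta_i = \bx_i^T \bbeta_0,
\end{equation}
where $b$ is a smooth convex function on $\mathbb{R}$ and $\phi$ is a dispersion
parameter. The true vector $\bbeta_0$ has support $\alpha_0 = \{1, \ldots, s\}$
with $s \geq 1$. Let $\bmu(\bX\bbeta)$ have components $b'(\bx_i^T\bbeta)$, and
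define the error and score vectors by
\[
\bveps = \by - \bmu(\bX\bbeta_0), \qquad \bxi = n^{-1}\bX^T\bveps.
\]
A subscript $\alpha_0$ selects the corresponding components of a vector or
columns of a matrix. For a penalty function $p_\lambda$, the objective is
\[
Q_n(\bbeta) = n^{-1}\sum_{i=1}^n \{b(\bx_i^T\bbeta) - y_i\bx_i^T\bbeta\}
+ \sum_{j=1}^p p_\lambda(|\beta_j|).
\]
Collinearity is measured by the following quantity, due to \citet{ZFL14}.

\begin{definition}[Robust spark] \label{Def1}
Given $c > 0$, the robust spark $\kappa_c$ is the largest integer $k \leq n+1$
such that $n^{-1/2}\|\bX\bdelta\|_2 \geq c\|\bdelta\|_2$ whenever
$\|\bdelta\|_0 < k$.
\end{definition}

For a threshold $\tau > 0$, the thresholded parameter space is
\[
\Btau = \{\bbeta \in \mathbb{R}^p : \|\bbeta\|_0 < \kappa_c/2, \text{ and }
|\beta_j| \geq \tau \text{ for all } j \in \supp(\bbeta)\}.
\]
A global minimizer $\hbbeta$ always means a minimizer of $Q_n$ over $\Btau$.
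Besides the $L_q$-losses, we use the number of false signs and the
Kullback--Leibler divergence,
\begin{align*}
\FS(\bbeta) &= |\{j : \sgn(\beta_j) \neq \sgn(\beta_{0,j})\}|, \\
D(\bbeta) &= \sum_{i=1}^n \{b(\bx_i^T\bbeta) - b(\bx_i^T\bbeta_0)
- b'(\bx_i^T\bbeta_0)\,\bx_i^T(\bbeta - \bbeta_0)\}.
\end{align*}

\section{Asymptotic equivalence of regularization methods} \label{Sec3}

\subsection{Technical conditions}

In rates and probability bounds, $p$ stands for $\max(n,p)$. All statements are
for sufficiently large $n$, and $C$ denotes a positive constant that may change
between occurrences. For a constant $c_0 > 0$, put
\[
\lambda = c_0\sqrt{(\log p)/n}, \qquad r_n = \sqrt{(\log n)/n},
\]
and let $\cE = \{\|\bxi\|_\infty \leq \lambda/2\}$ and
$\cE_0 = \{\|\bxi_{\alpha_0}\|_\infty \leq c_0 r_n\}$. The five conditions below
are those of \citet{FL13}.

\begin{assumption}[Error tails] \label{cond1}
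$P(\cE^c) = O(p^{-c_1})$ and $P(\cE_0^c) = O(n^{-c_1})$, where the constant
$c_1 > 0$ can be made as large as desired by increasing $c_0$.
\end{assumption}

\begin{assumption}[Variance] \label{cond2}
$c_2 \leq b'' \leq c_2^{-1}$ for a constant $c_2 > 0$.
\end{assumption}

\begin{assumption}[Penalty] \label{cond3}
On $[0,\infty)$, $p_\lambda$ is nondecreasing, concave, and differentiable, with
$p_\lambda(0) = 0$ and $p_\lambda'(0+) = c_3\lambda$ for a constant $c_3 > 0$.
\end{assumption}

\begin{assumption}[Dimensionality] \label{cond4}
$\log p = O(n^a)$ for a constant $a \in (0,1)$.
\end{assumption}

\begin{assumption}[True coefficients] \label{cond5}
$s = o(n^{1-a})$, $\kappa_c > 2s$ for a constant $c > 0$, and
$\beta_{\min} = \min_{j \leq s}|\beta_{0,j}| \gg \sqrt{(\log p)/n}$.
\end{assumption}

Throughout we write $m = c_2c^2/2$. This constant measures the curvature of the
likelihood in sparse directions.

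\subsection{Oracle inequalities of global minimizer}

\begin{theorem}[Oracle inequalities] \label{Thm1}
Suppose that Conditions \ref{cond1}--\ref{cond5} hold, $\tau < \beta_{\min}$, and
$\lambda = o(\tau)$. Then a global minimizer exists. There is a constant $C_0$
such that on $\cE$, and hence with probability $1 - O(p^{-c_1})$, every global
minimizer satisfies:
\begin{itemize}
\item[\emph{(a)}] \emph{(False signs)}.
$\FS(\hbbeta) \leq C_0 s\lambda^2\tau^{-2}$;
\item[\emph{(b)}] \emph{(Estimation losses)}.
$\|\hbbeta - \bbeta_0\|_q \leq C_0 s^{1/q}\lambda$ for all $q \in [1,2]$, and
$\|\hbbeta - \bbeta_0\|_\infty \leq C_0 s^{1/2}\lambda$;
\item[\emph{(c)}] \emph{(Prediction loss)}.
$n^{-1/2}\|\bX(\hbbeta - \bbeta_0)\|_2 \leq C_0 s^{1/2}\lambda$.
\end{itemize}
\end{theorem}

The original bounds are these multiplied by positive powers of
$(1 - C_0\lambda^2\tau^{-2})^{-1} > 1$.

The sharper $L_\infty$-bound involves the inverse information matrix near
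$\bbeta_0$. Let $\mathcal{B}_1^*$ consist of the $\bbeta \in \Btau$ with support
$\alpha_0$ and $\|\bbeta - \bbeta_0\|_2 \leq 2C_0s^{1/2}\lambda$. For
$\bu_1, \ldots, \bu_n \in \mathcal{B}_1^*$, the matrix
\begin{equation} \label{Amat}
\bA = n^{-1}\bX_{\alpha_0}^T
\diag\{b''(\bx_1^T\bu_1), \ldots, b''(\bx_n^T\bu_n)\}\bX_{\alpha_0}
\end{equation}
is positive definite by Conditions \ref{cond2} and \ref{cond5}. As in
\citet{FL13}, let $\gamma_n^*$ be the supremum of $\|\bA^{-1}\|_\infty$ over
these matrices, where $\|\cdot\|_\infty$ is the maximum absolute row sum.

\begin{theorem}[Sign consistency and oracle inequalities] \label{Thm2}
Under the assumptions of Theorem \ref{Thm1}, on $\cE \cap \cE_0$, and hence with
probability $1 - O(n^{-c_1})$, every global minimizer satisfies:
\begin{itemize}
\item[\emph{(a)}] \emph{(Sign consistency)}. If $s^{1/2}\lambda = o(\tau)$, then
$\sgn(\hbbeta) = \sgn(\bbeta_0)$;
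\item[\emph{(b)}] \emph{(Estimation and prediction losses)}. If
$p_\lambda'(\tau) = O(r_n)$, then for all $q \in [1,2]$,
\[
\|\hbbeta - \bbeta_0\|_q \leq Cs^{1/q}r_n, \qquad n^{-1}D(\hbbeta) \leq Csr_n^2;
\]
\item[\emph{(c)}] \emph{($L_\infty$-loss)}. If the assumptions in \emph{(a)} and
\emph{(b)} hold and $\beta_{\min} \geq 2\tau$, then
$\|\hbbeta - \bbeta_0\|_\infty \leq C\gamma_n^*r_n$.
\end{itemize}
\end{theorem}

The original theorem assumes $s^{1/2}\lambda = o(\tau)$ and
$\beta_{\min} \geq 2\tau$ in every part. It also requires a measure $\gamma_n$ of
the correlation between true and noise covariates to be
$o\{\tau\sqrt{n/(s\log n)}\}$. That requirement is not needed here.

Theorems \ref{Thm1} and \ref{Thm2} give the asymptotic equivalence. If $p$ grows
polynomially, then $\lambda = O(r_n)$ and every penalty in Condition \ref{cond3}
attains the rates in Theorem \ref{Thm2}(b). If $p$ grows exponentially, penalties
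with $p_\lambda'(\tau) = O(r_n)$ keep those rates, whereas the Lasso, with
$p_\lambda'(\tau) = \lambda$, has the bounds of Theorem \ref{Thm1}.

\subsection{Oracle risk inequalities of global minimizer}

For the risk bounds we take $c_1 \geq 2$. Condition \ref{cond1} permits this, and
the original proof likewise takes $c_1$ large; see also Appendix \ref{SecA}.

\begin{theorem}[Oracle risk inequalities] \label{Thm3}
Suppose that the assumptions of Theorem \ref{Thm1} hold and
$\max_i E\varepsilon_i^4 = O(1)$. Put $\rho_n = n^{-1/2} + p_\lambda'(\tau)$.
Every measurable choice of global minimizer satisfies:
\begin{itemize}
\item[\emph{(a)}] \emph{(Sign risk)}. If $s^{1/2}\lambda = o(\tau)$, then
$E\{\FS(\hbbeta)\} \leq C\lambda^2\kappa_c\,p^{-c_1/2}/p_\lambda(\tau)$;
\item[\emph{(b)}] \emph{(Estimation and prediction risks)}. For all $q \in [1,2]$,
\[
E\|\hbbeta - \bbeta_0\|_q^q \leq Cs\rho_n^q, \qquad
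E\{n^{-1}D(\hbbeta)\} \leq Cs\rho_n^2;
\]
\item[\emph{(c)}] \emph{($L_\infty$-risk)}. Under the assumptions of Theorem
\ref{Thm2}\emph{(c)}, $E\|\hbbeta - \bbeta_0\|_\infty \leq C\gamma_n^*r_n$.
\end{itemize}
\end{theorem}

Since $\lambda \to 0$, part (a) implies the original bound
\[
E\{\FS(\hbbeta)\} = \frac{1}{p_\lambda(\tau)}
\Big[\Big\{\sum_{j \leq s}p_\lambda(|\beta_{0,j}|) + s\lambda^2\Big\}O(n^{-c_1})
+ O(p^{-c_1/2}\kappa_c)\Big].
\]
If $p_\lambda'(\tau) = O(r_n)$, then $\rho_n = O(r_n)$ and part (b) gives the
original estimation and prediction risks. For SCAD and MCP with a fixed shape
parameter, $p_\lambda'(\tau) = 0$ for large $n$, so part (b) has no logarithmic
factor.

\subsection{Sampling properties of computable solutions}

An algorithm may return a vector that is optimal only on its own support. The
same bounds apply if its residuals are weakly correlated with the covariates.

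\begin{theorem} \label{Thm4}
Let $\hbbeta \in \Btau$ minimize $Q_n$ over
$\{\bbeta \in \Btau : \supp(\bbeta) \subset \supp(\hbbeta)\}$, and put
$\eta_n = \|n^{-1}\bX^T\{\by - \bmu(\bX\hbbeta)\}\|_\infty$. If
\begin{equation} \label{eta}
\eta_n \leq m\tau/2 \quad \text{and} \quad s^{1/2}\eta_n \leq m\beta_{\min}/2,
\end{equation}
then the conclusions of Theorems \ref{Thm1}--\ref{Thm3} hold for $\hbbeta$ under
their respective assumptions.
\end{theorem}

The original assumptions, $\eta_n + \lambda = o(\tau)$ and
$\beta_{\min} > c_5s^{1/2}(\eta_n + \lambda)$ with $c_5$ large, imply
(\ref{eta}). The further assumption made there for nonlinear models is not
needed. Since $\eta_n$ is random, we read (\ref{eta}) as holding almost surely.
If it holds only on some event, the proof gives the same bounds for the losses
multiplied by the indicator of that event.

\section{Discussions} \label{Sec6}

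The proof uses only upper bounds on the slope of the penalty, because the
threshold alone keeps the noise covariates out. Thus Theorem \ref{Thm2} remains
true whenever $0 \leq p_\lambda'(0+) \leq c_3\lambda$. In particular, the
$L_1$-penalty with the smaller slope $r_n$ attains the $\log n$ rates on $\Btau$
even when $p$ grows exponentially. The phase transition between the Lasso and
concave methods is therefore tied to the universal choice of $\lambda$.

For that choice the gap is real. Consider the Lasso in a linear model with
$n^{-1}\bX_{\alpha_0}^T\bX_{\alpha_0}$ equal to the identity,
$s^{1/2}\lambda = o(\tau)$, and $\beta_{\min} \geq 2\tau$. On $\cE \cap \cE_0$,
equation (\ref{score}) below gives
$|\hbeta_j - \beta_{0,j}| \geq \lambda - c_0r_n$ for all $j \leq s$. The
$L_q$-rates in Theorem \ref{Thm1}, $q \in [1,2]$, are then attained whenever
$\log n = o(\log p)$.

\appendix

\section{Technical details on Condition \ref{cond1}} \label{SecA}

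The proofs do not use this appendix. It records the standard fact that the
assumptions on the errors follow from (\ref{model}) and Condition \ref{cond2}.
For real $t$,
\[
E e^{t\varepsilon_i} = \exp\{b(\theta_i + t) - b(\theta_i) - tb'(\theta_i)\}
\leq e^{t^2/(2c_2)}.
\]
Hence the fourth moments are uniformly bounded. By independence and Chernoff's
bound, $P(|\xi_j| > u) \leq 2\exp(-c_2nu^2/2)$ for $u > 0$. A union bound gives
Condition \ref{cond1} with $c_1 = c_2c_0^2/8 - 1$, which is at least $2$ when
$c_0^2 \geq 24/c_2$.

Moreover, the proofs need only that $\|\bxi\|_\infty = O(\lambda)$ on $\cE$ and
$\|\bxi_{\alpha_0}\|_\infty = O(r_n)$ on $\cE_0$. One may therefore secure
$c_1 \geq 2$ by enlarging $c_0$ in these two events alone. This changes the
constants $C_0$ and $C$ but not the estimator.

\section{Proofs of main results} \label{SecB}

Write $d(\bbeta) = n^{-1}D(\bbeta)$, and define $\bw \in \mathbb{R}^p$ by
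\[
w_j = |\xi_j| + p_\lambda'(\tau) \quad (j \leq s), \qquad
w_j = \max(|\xi_j| - m\tau/2,\, 0) \quad (j > s).
\]

\subsection{Lemma \ref{Lem1} and its proof}

\begin{lemma} \label{Lem1}
Assume Conditions \ref{cond2} and \ref{cond3}, with the zero penalty also allowed.
Suppose that $\bbeta_0 \in \Btau$ and $p_\lambda'(0+) \leq m\tau/2$. If
$\bbeta \in \Btau$ and $Q_n(\bbeta) \leq Q_n(\bbeta_0)$, then
$\bdelta = \bbeta - \bbeta_0$ satisfies
\begin{equation} \label{chain}
m\tau^2\FS(\bbeta) \leq m\|\bdelta\|_2^2
\leq \frac{c_2}{2n}\|\bX\bdelta\|_2^2 \leq d(\bbeta)
\leq \frac{4}{m}\|\bw\|_2^2
\end{equation}
and, for $q \in [1,2]$ and $0 < r \leq \tau$,
\begin{equation} \label{lq}
\|\bdelta\|_q^q \leq sr^q + r^{q-2}\|\bdelta\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
A false sign at $j$ forces $|\delta_j| \geq \tau$, which gives the first
inequality in (\ref{chain}). The second follows from Definition \ref{Def1}, since
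$\|\bdelta\|_0 < \kappa_c$. The third is Taylor's formula with $b'' \geq c_2$.
For the fourth, we claim that for every $j$,
\begin{equation} \label{coord}
\xi_j\delta_j + p_\lambda(|\beta_{0,j}|) - p_\lambda(|\beta_j|)
\leq w_j|\delta_j| + \frac{m}{2}\delta_j^2.
\end{equation}
This is trivial if $\beta_j = \beta_{0,j} = 0$. If both are nonzero, it holds
because $j \leq s$ and $0 \leq p_\lambda' \leq p_\lambda'(\tau)$ on
$[\tau, \infty)$. If exactly one is zero, the left side is at most
$(w_j + m\tau/2)|\delta_j|$: for $j > s$ use $|\xi_j| \leq w_j + m\tau/2$, and for
$j \leq s$ use $|\xi_j| \leq w_j$ and
$p_\lambda(|\beta_{0,j}|) \leq p_\lambda'(0+)|\delta_j|$. In this last case
$\tau \leq |\delta_j|$, and (\ref{coord}) follows.

The left sides of (\ref{coord}) sum to
$d(\bbeta) + Q_n(\bbeta_0) - Q_n(\bbeta) \geq d(\bbeta)$. By the Cauchy--Schwarz
inequality and $m\|\bdelta\|_2^2 \leq d(\bbeta)$,
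\[
d(\bbeta) \leq \|\bw\|_2\|\bdelta\|_2 + \frac{m}{2}\|\bdelta\|_2^2
\leq \|\bw\|_2\sqrt{d(\bbeta)/m} + \frac{1}{2}d(\bbeta).
\]
Thus $d(\bbeta) \leq 4\|\bw\|_2^2/m$.

For (\ref{lq}), a coordinate with $0 < |\delta_j| < r$ lies in $\alpha_0$ and
contributes at most $r^q$. Every other coordinate has
$|\delta_j|^q \leq r^{q-2}\delta_j^2$.
\end{proof}

Under the assumptions of Theorem \ref{Thm1}, we have $\bbeta_0 \in \Btau$, and
$r_n$, $\rho_n$, and $p_\lambda'(0+)$ are all $O(\lambda) = o(\tau)$. For large
$n$, the lemma therefore applies with any of $r = \lambda, r_n, \rho_n$, and on
$\cE$ we have $w_j = 0$ for all $j > s$. From now on,
$\bdelta = \hbbeta - \bbeta_0$.

\subsection{Proof of Theorem \ref{Thm1}}

The set $\{\bbeta \in \Btau : Q_n(\bbeta) \leq Q_n(\bbeta_0)\}$ is nonempty and
closed, and it is bounded by (\ref{chain}). The continuous function $Q_n$ attains
its minimum there, so a global minimizer exists.

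On $\cE$ we have $\|\bw\|_2^2 \leq (1/2 + c_3)^2s\lambda^2$. Parts (a) and (c)
now follow from (\ref{chain}). Part (b) follows from (\ref{chain}), from
(\ref{lq}) with $r = \lambda$, and from $\|\bdelta\|_\infty \leq \|\bdelta\|_2$.
\qed

\subsection{Proof of Theorem \ref{Thm2}}

\noindent\textbf{Sign consistency:} On $\cE$, Theorem \ref{Thm1}(a) gives
$\FS(\hbbeta) \leq C_0s\lambda^2\tau^{-2} < 1$, so $\FS(\hbbeta) = 0$.

\medskip
\noindent\textbf{Estimation and prediction losses:} On $\cE \cap \cE_0$ we have
$\|\bw\|_\infty \leq Cr_n$ and $\|\bw\|_2^2 \leq Csr_n^2$. Apply (\ref{chain}),
and then (\ref{lq}) with $r = r_n$.

\medskip
\noindent\textbf{$L_\infty$-loss:} On $\cE$ the signs are correct and
$\|\bdelta\|_2 \leq C_0s^{1/2}\lambda < \tau$. Hence the segment from $\bbeta_0$
to $\hbbeta$ lies in $\mathcal{B}_1^*$. Since $\beta_{\min} \geq 2\tau$, we also
have $|\hbeta_j| > \tau$ for $j \leq s$, so the first $s$ partial derivatives of
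$Q_n$ vanish at $\hbbeta$. By the mean value theorem, applied to each
$b'(\bx_i^T\hbbeta) - b'(\bx_i^T\bbeta_0)$, these equations read
\begin{equation} \label{score}
(\bA\bdelta_{\alpha_0})_j = \xi_j - p_\lambda'(|\hbeta_j|)\sgn(\hbeta_j),
\qquad j \leq s,
\end{equation}
for a matrix $\bA$ of the form (\ref{Amat}). The right side is at most $w_j$ in
absolute value. Thus $\|\bdelta\|_\infty \leq \gamma_n^*\|\bw\|_\infty$, which is
at most $C\gamma_n^*r_n$ on $\cE \cap \cE_0$. \qed

\subsection{Proof of Theorem \ref{Thm3}}

\noindent\textbf{Estimation and prediction risks:} The errors are independent and
centered, and the columns of $\bX$ have norm $n^{1/2}$. Expanding the fourth
power gives $E\xi_j^4 \leq 3n^{-2}\max_iE\varepsilon_i^4 \leq Cn^{-2}$. Hence
$Ew_j^2 \leq C\rho_n^2$ for $j \leq s$. For $j > s$ we have
$w_j \leq |\xi_j|1_{\cE^c}$, so $Ew_j^2 \leq Cn^{-1}p^{-c_1/2}$ by the
Cauchy--Schwarz inequality. Since $c_1 \geq 2$,
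\[
E\|\bw\|_2^2 \leq Cs\rho_n^2 + Cn^{-1}p^{1-c_1/2} \leq Cs\rho_n^2.
\]
Taking expectations in (\ref{chain}), and in (\ref{lq}) with $r = \rho_n$, proves
(b). In particular, for any event $\mathcal{A}$,
\begin{equation} \label{rare}
E(\|\bdelta\|_2 1_{\mathcal{A}}) \leq Cs^{1/2}\rho_nP(\mathcal{A})^{1/2}.
\end{equation}

\noindent\textbf{Sign risk:} We have seen that $\FS(\hbbeta) = 0$ on $\cE$. For
every sample, $\FS(\hbbeta)$ is at most both $\kappa_c$ and
$\|\bdelta\|_2^2/\tau^2$, and hence at most their geometric mean
$\kappa_c^{1/2}\|\bdelta\|_2/\tau$. Using (\ref{rare}) with
$\mathcal{A} = \cE^c$, together with $s \leq \kappa_c$ and $\rho_n = O(\lambda)$,
we get $E\{\FS(\hbbeta)\} \leq C\lambda\kappa_c\,p^{-c_1/2}/\tau$. This proves
(a), because $0 < p_\lambda(\tau) \leq c_3\lambda\tau$.

\medskip
\noindent\textbf{$L_\infty$-risk:} By Theorem \ref{Thm2}(c) and (\ref{rare}) with
$\mathcal{A} = (\cE \cap \cE_0)^c$,
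\[
E\|\bdelta\|_\infty \leq C\gamma_n^*r_n + Cs^{1/2}r_nn^{-c_1/2}
\leq C(\gamma_n^* + 1)r_n.
\]
The entries of any matrix (\ref{Amat}) are at most $c_2^{-1}$ in absolute value,
and $\bA^{-1}$ maps each column of $\bA$ to a coordinate vector. Therefore
$\gamma_n^* \geq c_2$, and (c) follows. \qed

\subsection{Proof of Theorem \ref{Thm4}}

Global optimality was used above only to obtain (\ref{chain}) and (\ref{score}).
The derivation of (\ref{score}) needs only optimality on the support, so it
suffices to prove (\ref{chain}) for $\hbbeta$. If
$\alpha_0 \subset \supp(\hbbeta)$, then $Q_n(\hbbeta) \leq Q_n(\bbeta_0)$ and
Lemma \ref{Lem1} applies.

Otherwise $\|\bdelta\|_2 \geq \beta_{\min}$. Splitting $\|\bdelta\|_1$ over
$\alpha_0$ and its complement and using (\ref{eta}), we obtain
\[
\eta_n\|\bdelta\|_1 \leq \eta_ns^{1/2}\|\bdelta\|_2
+ \eta_n\tau^{-1}\|\bdelta\|_2^2 \leq m\|\bdelta\|_2^2.
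\]
Let $L_n$ be $Q_n$ without its penalty term, so that
$\|\nabla L_n(\hbbeta)\|_\infty = \eta_n$. Taylor's formula at $\hbbeta$, with
Condition \ref{cond2} and Definition \ref{Def1}, gives
\[
L_n(\bbeta_0) \geq L_n(\hbbeta) - \eta_n\|\bdelta\|_1 + m\|\bdelta\|_2^2
\geq L_n(\hbbeta).
\]
Thus Lemma \ref{Lem1} applies with the zero penalty. Replacing the penalty by
zero cannot increase $\|\bw\|_2$, so (\ref{chain}) holds in this case too. \qed

\end{document}
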